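# A 1/e Law for Pricing Small Cells over Weak, Arbitrarily Correlated Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Chen, Lin, Vucetic and Hanzo solved a Stackelberg game in which a network service provider (NSP) leases random fractions of a Poisson network of caching base stations to video retailers (VRs). We ask how much more the NSP could earn by choosing the sites and pricing each of them separately. The largest rent is proportional to the probability that exactly one leased station covers a user. We bound this probability for log-normal shadowing and for Rayleigh fading, with arbitrary correlation between links and with interference held at a fixed level. Suppose that each link works with probability at most $p$, and that the links whose probabilities lie below a fixed power of $p$ are negligible in total. We prove that the number $N$ of working links satisfies
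$$\Pr(N=1)\le-\Pr(N=0)\ln\Pr(N=0)+o(1)\le 1/e+o(1)\qquad(p\to0),$$
whatever its mean. Consequently, in this regime no deployment, correlation structure or site-specific price list asymptotically beats a network with independent links, the same mean coverage and one price per VR. The same inequality shows that the largest fraction of $\mathbb R^d$ that congruent balls can cover exactly once tends to $1/e$ as $d\to\infty$, with no restriction on their density.

## I. Introduction

An operator who owns small-cell base stations (SBSs) with caches [2] can lease them to content providers. Li *et al.* [1] described this market as a Stackelberg game. In their model the SBSs form a Poisson process, the links fade independently, and each VR pays one unit price for a random fraction of the SBSs. They found the prices that maximize the NSP's profit, and showed that a common price maximizes the sum of all profits.

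The NSP, however, knows where its stations stand and which of them cover the same users. It can offer each VR a chosen set of sites, each at its own price. Site-level auctions and leasing decisions are studied in [3], [4]. Our question is how much this freedom can be worth.

Pricing items for a buyer who values coverage is a problem of *unique* coverage [5]. A VR will pay for a site only what it would lose without that site, so a user covered twice brings no rent. When cells are fixed discs, the choice of sites matters greatly. A hexagonal arrangement covers a fraction $\sqrt{48}-6\approx0.928$ of the plane exactly once [6], [7], while a Poisson arrangement covers at most $1/e$. We study the opposite regime, in which a user has many possible links and each is unlikely to work. Strong shadowing is the standard example.

With independent shadowing, networks appear Poisson in this regime [8], and this persists under moderate correlation [9]. Under arbitrary correlation the Poisson approximation fails. Pairwise information cannot replace it, since even pairwise independent rare events can have $\Pr(N=1)$ close to one. The inequalities of Šidák [10] and Royen [11], and work on partial sphere coverings [12], concern $\Pr(N=0)$. Sharp $1/e$ bounds on point probabilities are known for polynomials in independent Bernoulli variables [14]. We know of no earlier sharp bound on $\Pr(N=1)$ for arbitrarily correlated Gaussian links.

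Our contributions are the following.

1. We prove $\Pr(N=1)\le-\Pr(N=0)\ln\Pr(N=0)+o(1)$ for weak Gaussian links, in the sense of Definition 1. The bound is uniform in the covariance and in $\mathbb EN$, and Poisson counts attain it.
2. We deduce a converse for site-by-site pricing in this regime. Under independent links it is attained by the site-blind pricing of [1].
3. We determine the high-dimensional limit in Fejes Tóth's problem [6] of covering space exactly once by congruent balls. The limit is $1/e$.

The main step is to show that links which are close to their thresholds at the same time are almost never negatively correlated. This resembles Talagrand's positivity principle for spin glasses [16]. That principle uses a perturbation of the model, which here would change $\Pr(N=1)$. Our version needs no perturbation. We combine it with an entropy inequality that plays the role of the encoding argument of Paturi, Pudlák and Zane [15].

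Section II gives the model and Section III the main inequality. Sections IV and V formulate and solve the game. Section VI treats uniform pricing and high dimensions, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

The NSP owns finitely many SBSs at arbitrary positions. A typical mobile user (MU) has a random location $y$. Its link to SBS $i$ *works* if the received power exceeds a fixed level, which accounts for noise and interference. We consider two channel models.

- **Log-normal shadowing.** Link $i$ works if $G_i>t_i$, where the $G_i$ are jointly Gaussian and each is standard normal.
- **Rayleigh fading.** Link $i$ works if $|h_i|>t_i$, where the $h_i\in\mathbb R^2$ are jointly Gaussian and each is standard.

The thresholds and the covariance may depend on $y$. No assumption is made on the correlation between links.

**Definition 1.** A family of links is *$(p,C)$-diffuse* if each link works with probability at most $p$, and the probabilities that are below $p^C$ sum to at most $p$. A network is $(p,C)$-diffuse if this holds at every location.

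Subfamilies of a diffuse family are diffuse. The second condition is automatic when there are at most $p^{1-C}$ SBSs.

The definition also covers the strong-shadowing limit of [8]. Let the received power at distance $d$ be proportional to $\min(1,d^{-\alpha})e^{\sigma G_i-c\sigma^2}$, with $c>0$ fixed, and suppose there are $O((1+d)^2)$ SBSs within distance $d$ of any point. For large $\sigma$ we can take $p=e^{-c^2\sigma^2/4}$. A link of length $d\ge e^{A\sigma^2}$ works with probability at most $d^{-\alpha^2A/2}$, so for a large fixed $A$ these links contribute at most $p/2$. The number of other links is bounded by a fixed power of $1/p$. Hence $C$ can be chosen independently of $\sigma$.

### B. Preferences and Leasing

There are $V$ VRs. VR $v$ receives $\Gamma_v>0$ requests per unit period, and all requests have the same location distribution. As in [1], an SBS is leased to at most one VR and stores one file group. A VR with several file groups is counted as several VRs.

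We write $\mathcal S_v$ for the set of SBSs leased to VR $v$, and $N_v$ for the number of working links from $\mathcal S_v$ to the typical MU. A request is served locally when $N_v\ge1$.

## III. Profit Modeling

### A. Average Profits

A local download earns the VR a surcharge $s^{ld}>0$ and saves the NSP a back-haul cost $s^{bh}\ge0$. If VR $v$ pays $s_{v,i}$ for SBS $i$, its rent is $S_v^{RT}=\sum_{i\in\mathcal S_v}s_{v,i}$. The profits are
$$S_v^{VR}=\Gamma_vs^{ld}\Pr(N_v\ge1)-S_v^{RT},\qquad S^{NSP}=\sum_v\Big(S_v^{RT}+\Gamma_vs^{bh}\Pr(N_v\ge1)\Big).$$

### B. Coverage Probabilities

Put $\psi(x)=-x\ln x$. The following is our main result.

**Theorem 1.** For every $C\ge1$ and $\varepsilon>0$ there is $p_0>0$ with the following property. In either channel model, and for any covariance, the number $N$ of working links in a finite $(p,C)$-diffuse family with $p\le p_0$ satisfies
$$\Pr(N=1)\le\psi\big(\Pr(N=0)\big)+\varepsilon\le\frac1e+\varepsilon. \tag{1}$$

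*Proof:* See Appendices A and B. ∎

**Remark 1.** A Poisson variable has $\Pr(N=1)=\psi(\Pr(N=0))$. Independent links therefore show that the first inequality is asymptotically sharp at every value of $\Pr(N=0)$.

We also need an auxiliary bound on $\Pr(N=0)$, of the type found in [10]–[12].

**Lemma 1.** For every $\kappa<\infty$ and $\varepsilon>0$ there is $p_0>0$ such that, in either model, if each link works with probability at most $p_0$ and $\mathbb EN\le\kappa$, then $\Pr(N=0)\ge e^{-(1+\varepsilon)\mathbb EN}$.

*Proof:* See Appendix C. ∎

## IV. Problem Formulation

The NSP first posts prices $s_{v,i}\in[0,\infty]$, and the VRs then respond.

**Problem 1 (follower).** VR $v$ chooses $\mathcal S_v$ to maximize $S_v^{VR}$.

An outcome is *feasible* if the sets $\mathcal S_v$ solve Problem 1 and are pairwise disjoint.

**Problem 2 (leader).** The NSP maximizes $S^{NSP}$ over feasible outcomes.

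A solution of Problem 2 is a Stackelberg equilibrium with ties resolved in the NSP's favour. Our upper bounds hold for all feasible outcomes, so they do not depend on this convention.

Our benchmark is the *site-blind* scheme of [1]. There VR $v$ chooses a fraction $\tau_v$ at a posted unit price, with $\sum_v\tau_v\le1$, and each SBS independently goes to VR $v$ with probability $\tau_v$.

## V. Game Theoretic Optimization

### A. The Followers

The next lemma is the usual marginal-pricing argument; compare [5].

**Lemma 2.** The largest rent at which a given set $\mathcal S_v$ solves Problem 1 is $\Gamma_vs^{ld}\Pr(N_v=1)$.

*Proof:* By returning SBS $i$, the VR loses $\Gamma_vs^{ld}$ times the probability that $i$ is its only working link. The price $s_{v,i}$ cannot exceed this amount, and summing over $i$ gives the upper bound. Conversely, charge exactly these amounts on $\mathcal S_v$ and infinite prices elsewhere. Returning any subset then loses at least the sum of its prices. ∎

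### B. The Leader

Define
$$g(z)=s^{ld}ze^{-z}+s^{bh}(1-e^{-z}),\qquad S^\star(\kappa)=\max\Big\{\sum_v\Gamma_vg(z_v):z_v\ge0,\ \sum_vz_v\le\kappa\Big\},$$
and let $\bar S=(s^{ld}+s^{bh})\sum_v\Gamma_v$.

**Theorem 2.** Fix $C\ge1$, $\varepsilon>0$ and $\kappa\in(0,\infty]$. There is $p_0>0$ such that the following holds in every $(p,C)$-diffuse network with $p\le p_0$ whose mean number of working links is at most $\kappa$ at each location.

1. Every feasible outcome satisfies
$$S_v^{RT}\le\Big(\frac1e+\varepsilon\Big)\Gamma_vs^{ld}\quad\text{for all }v,\qquad S^{NSP}\le S^\star(\kappa)+\varepsilon\bar S.$$
2. If $\kappa<\infty$, the links are independent, and the mean equals $\kappa$ at each location, then the site-blind scheme with one price per VR earns at least $S^\star(\kappa)-\varepsilon\bar S$ in expectation.

*Proof:* The bound on the rent follows from Lemma 2 and Theorem 1.

For the profit, fix $y$, put $z_v=-\ln\Pr(N_v=0\mid y)$, and let $\eta=\varepsilon/2$. By Theorem 1,
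$$s^{ld}\Pr(N_v=1\mid y)+s^{bh}\Pr(N_v\ge1\mid y)\le g(z_v)+\eta s^{ld}.$$
The leased sets are disjoint, so Lemma 1 gives $\sum_vz_v\le(1+\eta)\kappa$. Since $g(z)/z$ is decreasing, $\sum_v\Gamma_vg(z_v)\le(1+\eta)S^\star(\kappa)$. Now average over $y$, and use Lemma 2 and $S^\star(\kappa)\le\bar S$.

For the second part, let $z^\star$ attain $S^\star(\kappa)$ and put $\tau_v=z_v^\star/\kappa$. If $p_i(y)$ are the link probabilities, a fraction $\tau$ has hit probability $\chi(\tau)=1-\mathbb E_y\prod_i(1-\tau p_i(y))$. This function is concave, so the unit price $\Gamma_vs^{ld}\chi'(\tau_v)$ makes $\tau_v$ a best response. The rent is then $\Gamma_vs^{ld}\tau_v\chi'(\tau_v)=\Gamma_vs^{ld}\Pr(N_v=1)$. By Le Cam's inequality, $N_v$ is within total variation distance $\kappa p$ of a Poisson variable with mean $z_v^\star$. The profit is therefore at least $S^\star(\kappa)-\kappa p\bar S$. ∎

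**Remark 2.** The function $g$ is increasing and strictly concave up to $z=1+s^{bh}/s^{ld}$, and decreasing afterwards. So $S^\star(\kappa)$ is found by water-filling: the participating VRs share one value of $\Gamma_vg'(z_v)$. With $s^{ld}=s^{bh}$, as in [1], even an unlimited supply of weak links earns at most $(1+e^{-2}+o(1))s^{bh}$ per request.

## VI. Discussions of Other Schemes

### A. Uniform Pricing

The sum of all profits is $(s^{ld}+s^{bh})\sum_v\Gamma_v\Pr(N_v\ge1)$. For fixed $\kappa<\infty$ and $p\to0$, Lemma 1 bounds it by
$$(1+o(1))(s^{ld}+s^{bh})\max\Big\{\sum_v\Gamma_v(1-e^{-z_v}):z_v\ge0,\ \sum_vz_v\le\kappa\Big\}.$$
At the maximum, $\Gamma_ve^{-z_v}$ is the same for all participating VRs. In the Poisson limit this says that they pay the same unit price. Thus, under the assumptions of Theorem 2(2), a uniform price remains asymptotically optimal for the sum profit when compared with all allocations of individual sites.

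### B. Fixed Cells in High Dimension

For a locally finite set $\mathcal X\subset\mathbb R^d$, let $U$ be the set of points that lie in exactly one of the closed unit balls centred at $\mathcal X$. Let $\vartheta_d$ be the supremum over $\mathcal X$ of
$$\limsup_{\ell\to\infty}\frac{\operatorname{vol}(U\cap[-\ell,\ell]^d)}{(2\ell)^d}.$$
We have $\vartheta_1=1$ and $\vartheta_2\ge\sqrt{48}-6$. In high dimension, the position of the user plays the part of the shadowing.

**Theorem 3.** $\displaystyle\lim_{d\to\infty}\vartheta_d=1/e$.

*Proof:* See Appendix D. ∎

In coding terms, a bounded-distance decoder in high dimension finds exactly one codeword on at most a fraction $1/e+o(1)$ of space, for every codebook and every radius.

## VII. Conclusions

Site-by-site pricing turns single coverage into rent. For diffuse Gaussian links we have shown that no correlation structure gives asymptotically more single coverage than independence does. The Poisson market is therefore a best case for the NSP in this regime.

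The results have three limits. First, the proof gives a very small $p_0$, so it yields no useful bound at practical shadowing levels. Second, we have not removed the condition involving $C$ in Definition 1. Third, interference is held fixed, unlike in [1]. Some restriction of this last kind is necessary: under a signal-to-interference threshold above one, at most one link works, and single coverage is the same as coverage.

## Appendix A: Three Gaussian Lemmas

In the shadowing model write $G_i=\langle a_i,X\rangle$, where $X$ is standard Gaussian in $\mathbb R^n$ and the $a_i$ are unit vectors. By adding arbitrarily small independent noise and passing to the limit, we may assume that the $a_i$ are linearly independent. Put
$$u_i(x)=\langle a_i,x\rangle-t_i,\qquad f=\max(0,\max_iu_i).$$
Index $i$ is *active* at $x$ if $u_i(x)>0$. We write $z_\pm=\max(\pm z,0)$.

Let $X=B_1$ for a Brownian motion $B$, and set $Y_r=B_{1-r}$. Given $Y_r$, the vector $X$ is $\mathcal N(Y_r,rI)$. Also
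$$Y_r=(1-r)X+\sqrt{r(1-r)}\,Z, \tag{2}$$
where $Z$ is standard Gaussian and independent of $X$.

We use four known facts. In them, $\gamma=\mathcal N(y,rI)$.

**(F1)** Marginals of log-concave functions are log-concave [17].

**(F2)** Let $\mu$ have mean $y+d$ and a log-concave density with respect to $\gamma$. Then $\int g(x-d)\,d\mu\le\int g\,d\gamma$ for convex $g$ [18]. Also $\mu(g-\int g\,d\mu>z)\le e^{-z^2/2r}$ for 1-Lipschitz $g$ and $z\ge0$ [19].

**(F3)** The Poincaré and logarithmic Sobolev inequalities hold [19]: $\operatorname{Var}_\gamma g\le r\int|\nabla g|^2d\gamma$ and $D(\mu\|\gamma)\le\frac r2\int|\nabla\ln(d\mu/d\gamma)|^2d\mu$.

**(F4)** Let $\Phi$ be Lipschitz, and let $B$ be a Brownian motion with filtration $(\mathcal F_\tau)$. There is a bounded adapted process $\xi$, the Föllmer drift [20], such that $X^*=y+B_r-\int_0^r\xi\,d\tau$ has law proportional to $e^{-\Phi}\gamma$, and
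$$\xi(\tau)=\mathbb E[\nabla\Phi(X^*)\mid\mathcal F_\tau],\qquad-\ln\int e^{-\Phi}d\gamma=\mathbb E\Phi(X^*)+\tfrac12\|\xi\|^2.$$
Here $\|\xi\|^2=\mathbb E\int_0^r|\xi|^2d\tau$.

### 1) Margins

**Lemma 3.** Assume $0<t_i\le\bar t$, and let $c_i(z)=\Pr\big(u_i\ge z+\max(0,\max_{j\ne i}u_j)\big)$. Then $\sum_ic_i(0)\le1$, and:

(a) $c_i$ is log-concave on $\mathbb R$;

(b) $c_i(z)\le e^{-t_iz/2}c_i(0)$ for $z\ge0$;

(c) $\Pr(0<f\le z)\le(\bar t+2)z$ for $0\le z\le1$.

*Proof:* The events defining $c_i(0)$ are disjoint up to null sets. Part (a) follows from (F1).

For (b), translate the event defining $c_i(z)$ by $-za_i/2$. The image lies in the event defining $c_i(0)$, and the Gaussian density grows by a factor of at least $e^{t_iz/2}$.

Part (c) is Nazarov's argument [13]. The density of $f$ at $z>0$ is the Gaussian surface area of the polyhedron $\{f\le z\}$. Let facet $i$ have area $\sigma_i$. The outer normal prisms over the facets are disjoint, and prism $i$ has measure
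$$\sigma_i\int_0^\infty e^{-(t_i+z)x-x^2/2}dx\ge\frac{\sigma_i}{t_i+z+1}.$$
Hence $\sum_i\sigma_i\le\bar t+2$. ∎

### 2) An entropy inequality

**Lemma 4.** Let $\Phi_0\ge0$ be convex and Lipschitz, and let $\Phi_i=\beta(u_i)_+$ for $i$ in an index set $\mathcal I$. Put $\Phi=\Phi_0+\sum_{i\in\mathcal I}\Phi_i$. With $\gamma=\mathcal N(y,rI)$, define
$$\Omega=\int e^{-\Phi}d\gamma,\qquad\Omega_i=\int e^{-(\Phi-\Phi_i)}d\gamma.$$
Then
$$\sum_{i\in\mathcal I}\ln\frac{\Omega_i}\Omega\le\ln\frac1\Omega+\frac{r\beta}\Omega\sum_{i\in\mathcal I}\ \sum_{j\in\mathcal I\cup\{0\}}\int\langle a_i,\nabla\Phi_j\rangle_-\,e^{-\Phi}d\gamma.$$

*Proof:* Apply (F4) to $\Phi$, obtaining $(\xi,X^*)$. Put $\xi_j(\tau)=\mathbb E[\nabla\Phi_j(X^*)\mid\mathcal F_\tau]$, so that $\xi=\sum_j\xi_j$.

Fix $i\in\mathcal I$. Apply (F4) to $\Phi-\Phi_i$ with the same Brownian motion, obtaining $(\zeta,X^{**})$. Since $\Phi-\Phi_i$ is convex and $X^{**}-X^*=\int_0^r(\xi-\zeta)d\tau$,
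$$\ln\frac1{\Omega_i}\ge\mathbb E(\Phi-\Phi_i)(X^*)+\langle\xi-\xi_i,\xi-\zeta\rangle+\tfrac12\|\zeta\|^2.$$
The right side is smallest at $\zeta=\xi-\xi_i$, where its last two terms sum to $\frac12\|\xi\|^2-\frac12\|\xi_i\|^2$. Therefore
$$\ln(\Omega_i/\Omega)\le\mathbb E\Phi_i(X^*)+\tfrac12\|\xi_i\|^2.$$

Now $\xi_i=\lambda_ia_i$ for an adapted process $\lambda_i$ with values in $[0,\beta]$. Hence
$$\langle\xi_i,\xi_j\rangle\ge-r\beta\,\mathbb E\langle a_i,\nabla\Phi_j(X^*)\rangle_-.$$
Sum over $i$, and compare with $\ln(1/\Omega)=\mathbb E\Phi(X^*)+\frac12\|\sum_j\xi_j\|^2$. ∎

### 3) A positivity principle

The error term in Lemma 4 comes from negative correlations. The next lemma controls it.

Let $\mathcal G$ be any set of indices. Put $a_0=0$ and $u_0=0$, and define
$$\pi_j(x)=\frac{e^{\beta u_j(x)}}{\sum_{k\in\mathcal G\cup\{0\}}e^{\beta u_k(x)}},\qquad j\in\mathcal G\cup\{0\}.$$
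Given $X$, draw $J$ from $\pi(X)$. Let $\omega_j(x)$ be the maximum of $\langle a_l,a_j\rangle_-$ over all indices $l$ active at $x$, or zero if there are none.

**Lemma 5.** Fix $\Lambda>0$. Let $\nu=\Lambda/\beta^2$ and $X'=Y_\nu+\sqrt\nu Z'$, where $Z'$ is an independent standard Gaussian vector. Then
$$\mathbb E\big[e^{-\beta f(X')}\omega_J(X')\big]\to0\qquad(\beta\to\infty),$$
uniformly in the dimension, the number of indices, the vectors, the thresholds and $\mathcal G$.

*Proof:* Fix $D,\delta>0$, and let $E_0=\{f(X')\le D/\beta,\ \omega_J(X')>\delta\}$. The expectation is at most $e^{-D}+\delta+\Pr(E_0)$, so it suffices to show that $\Pr(E_0)\to0$. Take integers $T\ge\Lambda^2$ and $R\ge\max(2,\sqrt T)$, and assume $\beta^2\ge R^{R+1}$.

*Step 1: Choosing two scales.* Put $m(x)=\sum_j\pi_j(x)a_j$. Each $\pi_j$ is log-concave, and $\nabla\ln\pi_j=\beta(a_j-m)$.

As $r$ decreases, $\mathbb E[m(X)\mid J,Y_r]$ is a martingale in the unit ball. Consider its $R$ increments between the scales $R^k/\beta^2$, $1\le k\le R+1$. One of them, say from $r_2$ to $r_1=r_2/R$, has mean square at most $1/R$. For $q=1,2$ put
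$$b_j^{(q)}=a_j-\mathbb E[m(X)\mid J=j,Y_{r_q}].$$
Then
$$\mathbb E|b_J^{(1)}-b_J^{(2)}|\le R^{-1/2}. \tag{3}$$

*Step 2: A Markov chain.* Given $Y_{r_1}$, define the kernel
$$\mathcal T(j,k)=\mathbb E[\pi_k(X)\mid J=j,Y_{r_1}].$$
On $L^2$ of the conditional law of $J$, it equals $P^*P$, where $Pw=\sum_k\pi_k(X)w_k$. So it preserves this law, is self-adjoint, and has spectrum in $[0,1]$.

Run the chain $J_0=J,J_1,\dots$ with fresh randomness, and put $w=\mathcal T^Ta$, the $T$-th power of $\mathcal T$ applied to $(a_j)$. Then $|w_j|\le1$. Since $b^{(1)}=a-\mathcal Ta$,
$$a_J-w_J=\sum_{k=0}^{T-1}\mathbb E\big[b^{(1)}_{J_k}\mid J,Y_{r_1},X'\big]. \tag{4}$$

*Step 3: Bounding the terms of (4).* Define the random function
$$\phi(z)=\max\big(\{0\}\cup\{-\langle a_l,z\rangle:\ u_l(X')\ge f(X')-D/\beta\}\big).$$
It is sublinear and 1-Lipschitz, and
$$\phi(z)\le D/\beta+\big(f(X'-z)-f(X')\big)_+. \tag{5}$$
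Fix $k$, and put
$$d=(r_2-r_1)\beta\,b^{(2)}_{J_k},\qquad\Xi=\big(f(X'-d)-f(X')\big)_+/\sqrt{r_2}.$$

Let $\mathbb Q$ be the law of $(Y_{r_2},Y_{r_1},J_k,X')$ obtained by making $J_k$ and $X'$ conditionally independent given the first two entries, with the same conditional marginals.

Under $\mathbb Q$, and given $(J_k,Y_{r_2})$, the vector $X'$ has a log-concave density with respect to $\mathcal N(Y_{r_2},r_2I)$, by (F1). Gaussian integration by parts shows that its mean is $Y_{r_2}+d$. By (F2),
$$\mathbb E_{\mathbb Q}[f(X'-d)\mid J_k,Y_{r_2}]\le\mathbb E_{\mathbb Q}[f(X')\mid Y_{r_2}].$$
Applying the concentration bound in (F2) about these two means gives $\mathbb Q(\Xi>z)\le2e^{-z^2/8}$. Hence $\mathbb E_{\mathbb Q}e^{\Xi^2/16}\le3$.

The relative entropy of the true law with respect to $\mathbb Q$ is a conditional mutual information. By data processing and (F3),
$$I(J_k;X'\mid Y_{r_1},Y_{r_2})\le I(J;X\mid Y_{r_1})\le\frac{r_1\beta^2}2\,\mathbb E|a_J-m(X)|^2\le\frac{r_1\beta^2}2.$$
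The variational formula for relative entropy now gives $\mathbb E\Xi^2\le16(\ln3+r_1\beta^2/2)$. Since $r_1\beta^2\ge1$, we get $\mathbb E\Xi\le6\beta\sqrt{r_1}$. By (5),
$$\mathbb E\phi(b^{(2)}_{J_k})\le\frac{D/\beta+6\beta\sqrt{r_1r_2}}{\beta r_2/2}\le\frac{2D+12}{\sqrt R}.$$
By stationarity, (3) also holds with $J_k$ in place of $J$. So (4) and sublinearity give
$$\mathbb E\phi(a_J-w_J)\le T(2D+13)/\sqrt R. \tag{6}$$

*Step 4: The remainder $w_J$ varies slowly.* Put $W(x)=\sum_j\pi_j(x)w_j$. By the spectral theorem,
$$\mathbb E|w_J-W(X)|^2=\mathbb E\langle w,(I-\mathcal T)w\rangle\le\max_{0\le x\le1}x^{2T}(1-x)\le1/T.$$
The Jacobian of $W$ is $\beta\sum_j\pi_j(w_j-W)a_j^{\top}$. Its squared Frobenius norm at $X$ therefore has mean at most $\beta^2/T$.

Let $r_0=\sqrt T/\beta^2$, which lies in $[\nu,r_1]$, and let $\bar w=\mathbb E[W(X)\mid Y_{r_0},Y_{r_1}]$. The Poincaré inequality gives $\mathbb E|W(X)-\bar w|^2\le T^{-1/2}$. Thus
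$$\mathbb E|w_J-\bar w|\le2T^{-1/4}. \tag{7}$$

*Step 5: Conclusion.* On $E_0$ there is an index $l$ with $0<u_l(X')\le f(X')\le D/\beta$ and $\langle a_l,a_J\rangle<-\delta$. For this index,
$$\langle a_l,\bar w\rangle<-\delta+\phi(a_J-w_J)+|w_J-\bar w|.$$
So either the last two terms sum to more than $\delta/2$, or $M(X')\in(0,D/\beta]$, where
$$M=\max\{u_l:\langle a_l,\bar w\rangle<-\delta/2\}.$$

Given $(Y_{r_0},Y_{r_1})$, the function $M$ is fixed and $X'$ is $\mathcal N(Y_{r_0},r_0I)$. Since $|\bar w|\le1$, the function $M$ increases at rate at least $\delta/2$ in the direction of $-\bar w$. The second alternative therefore has probability at most $2D/(\delta\beta\sqrt{r_0})$. With (6) and (7),
$$\Pr(E_0)\le\frac2\delta\left(\frac{T(2D+13)}{\sqrt R}+\frac{2+D}{T^{1/4}}\right).$$
Choose $T$ large, and then $R$ large. ∎

## Appendix B: Proof of Theorem 1

Delete the links whose probability is below $p^C$. This changes $N$ with probability at most $p$, which is harmless because $\psi$ is uniformly continuous. After changing $C$, the remaining thresholds lie in $[t,Ct]$, where $t\to\infty$ as $p\to0$.

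We prove that, for thresholds in $[t,Ct]$ and any finite number of links,
$$\Pr(N=1)\le\psi(\Pr(N=0))+o(1)\qquad(t\to\infty), \tag{8}$$
with an error that depends only on $C$ and $t$.

### 1) Log-normal shadowing

Fix $0<\varepsilon\le1/10$ and put
$$\theta=\frac\varepsilon{3C},\qquad b=\frac2\theta\ln\frac1\varepsilon,\qquad\beta=bt.$$
Choose $L$ with $e^{-L/8}+2e^{-L/32}\le\varepsilon$. Then $e^{-L/8}\le\varepsilon^4$.

*Step 1: Indices that can win by a margin.* Let $\mathcal G=\{i:c_i(\theta/t)\ge\varepsilon c_i(0)\}$. For $i\in\mathcal G$ and $z\ge0$, Lemma 3(a) gives
$$\Pr(f-u_i\le z)=c_i(-z)\le c_i(0)e^{\beta z/2}.$$
Integrating against $\beta e^{-\beta z}dz$ and summing over $i$, we obtain
$$\mathbb EH\le2,\qquad\text{where }H=\sum_{i\in\mathcal G}e^{-\beta(f-u_i)(X)}. \tag{9}$$

*Step 2: Localization.* Put $\nu=L/t^2$ and $Y=Y_\nu$. Define
$$U_i=\{N=1,\ \theta<tu_i(X)\le L/4\},\qquad\rho_i=\Pr(U_i\mid Y),$$
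$$\mathcal I=\{i\in\mathcal G:-2CL\le tu_i(Y)\le-L/2\},\qquad\rho=\sum_{i\in\mathcal I}\rho_i.$$

By Lemma 3(b) and (c), the events $U_i$ cover $\{N=1\}$ up to probability $\varepsilon+e^{-L/8}$. Those with $i\notin\mathcal G$ have total probability at most $\varepsilon$. If $i\in\mathcal G$ and $U_i$ occurs, then (2) shows that $i\in\mathcal I$ unless $|\langle a_i,Z\rangle|>\sqrt L/4$. Hence
$$\Pr(N=1)\le\mathbb E\rho+3\varepsilon. \tag{10}$$
For $i\in\mathcal I$, the conditional threshold is at least $\sqrt L/2$ standard deviations, so $\rho_i\le\varepsilon^4$.

*Step 3: The set $\mathcal I$ is bounded.* Call $Y$ *good* if $\rho\ge\varepsilon$ and $\mathbb E[H\mid Y]\le1/\varepsilon$. By (9), the other values of $Y$ contribute at most $3\varepsilon$ to $\mathbb E\rho$.

Let $Y$ be good and $i\in\mathcal I$. By Markov's and Chebyshev's inequalities, with conditional probability at least $\varepsilon/3$ we have
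$$tf(X)\le L/4,\qquad H\le3/\varepsilon^2,\qquad tu_i(X)\ge-2CL-\sqrt{3L/\varepsilon}.$$
Also $\pi_i(X)\ge e^{-\beta(f-u_i)(X)}/(1+H)$. So there is a constant $K$, depending only on $\varepsilon$, $C$ and $L$, such that
$$\Pr(J=i\mid Y)\ge1/K\quad\text{for all }i\in\mathcal I. \tag{11}$$
In particular, $|\mathcal I|\le K$.

*Step 4: Applying the entropy inequality.* Use Lemma 4 with $\gamma=\mathcal N(Y,\nu I)$ and $\Phi_0=\beta\max(0,\max_{l\notin\mathcal I}u_l)$.

On $U_i$, for $i\in\mathcal I$, we have $\Phi=\Phi_i\in[b\theta,bL/4]$. Hence
$$\Omega_i-\Omega\ge(1-\varepsilon)\rho_i,\qquad\Omega\ge\rho\,e^{-bL/4}.$$
Moreover $\Phi\ge\beta f$, and almost everywhere each $\nabla\Phi_j$ is either zero or $\beta a_l$ for an active $l$. For good $Y$, (11) therefore bounds the error term of Lemma 4 by
$$\varepsilon^{-1}e^{bL/4}\,Lb^2K(K+1)\ \mathbb E\big[e^{-\beta f(X')}\omega_J(X')\mid Y\big].$$
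By Lemma 5 with $\Lambda=Lb^2$, this tends to zero in mean. So for all good $Y$ outside an event of probability $o(1)$,
$$\sum_{i\in\mathcal I}\ln\Big(1+\frac{(1-\varepsilon)\rho_i}\Omega\Big)\le\ln\frac1\Omega+\varepsilon. \tag{12}$$

*Step 5: Conclusion.* Exponentiate (12) and keep only the quadratic terms of the product. This gives
$$\frac{(1-\varepsilon)^2(\rho^2-\varepsilon^4\rho)}{2\Omega^2}\le\frac{e^\varepsilon}\Omega,$$
so $\Omega\ge\varepsilon^2/10$. Then $\rho_i/\Omega\le\varepsilon$. Since $\ln(1+x)\ge(1-\varepsilon)x$ on $[0,\varepsilon]$, (12) yields $\rho\le\psi(\Omega)+3\varepsilon$. By (10) and Jensen's inequality,
$$\Pr(N=1)\le\psi(\mathbb E\Omega)+9\varepsilon+o(1).$$

Finally, $\mathbf 1_{\{f=0\}}\le e^{-\Phi}\le e^{-\beta f}$. By Lemma 3(c),
$$0\le\mathbb E\Omega-\Pr(N=0)\le\Pr(0<f\le\theta/t)+e^{-b\theta}\le2\varepsilon.$$
As $\varepsilon$ is arbitrary, (8) follows.

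### 2) Rayleigh fading

Write $h_i=\Pi_iX$ with $\Pi_i\Pi_i^\top=I_2$, and let $f=\max(0,\max_i(|\Pi_iX|-t_i))$. Lemma 3(c) still holds, as one sees by approximating each disc by circumscribed polygons.

We may assume $\Pr(N=1)\ge\varepsilon$. For large $t$, the links can be split into two groups so that each group contains the only working link with probability at least $\varepsilon/3$. The version of $f$ for either group is 1-Lipschitz and vanishes with probability at least $\varepsilon/3$. By (F2), $f=O_P(1)$, uniformly for fixed $\varepsilon$.

Fix $\nu\le1/2$, let $Y=Y_\nu$, and put $n_i=\Pi_iY/|\Pi_iY|$. Consider the events $\{\langle n_i,\Pi_iX\rangle>t_i\}$. Given $Y$, they are events of the shadowing type, with thresholds $(t_i-|\Pi_iY|)/\sqrt\nu$. Retain those whose threshold lies in $[\sqrt\nu\,t/2,\,2C\sqrt\nu\,t]$, and let $N'$ count the retained events that occur. Then $N'\le N$.

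On $\{N\ge1\}$, let $i$ attain the maximum in $f$. This index depends only on $X$. By (2), $|\Pi_iY|=(1-\nu)t_i+O_P(1)$, so the probability that $i$ is not retained tends to zero. The angle between $\Pi_iY$ and $\Pi_iX$ is $O_P(\sqrt\nu/|\Pi_iX|)$. Therefore
$$|\Pi_iX|-\langle n_i,\Pi_iX\rangle=O_P(\nu/t),$$
uniformly in $\nu$. On the other hand, $\Pr(0<f\le\sqrt\nu/t)\le3C\sqrt\nu$.

It follows that $\Pr(N\ge1,N'=0)\to0$ as $t\to\infty$ and then $\nu\to0$. Apply the shadowing case to $N'$ given $Y$, and use Jensen's inequality. This proves (8) for Rayleigh fading. ∎

## Appendix C: Proof of Lemma 1

Let $p_i$ be the link probabilities. For Rayleigh fading, the events that links fail are symmetric convex sets. Royen's theorem [11] says that such sets are positively correlated under a centred Gaussian law. Hence $\Pr(N=0)\ge\prod_i(1-p_i)$, which suffices.

For shadowing, let $\varphi$ and $Q$ be the standard normal density and tail. For $0<z\le1$ define $\tau_i$ by $Q(\tau_i)=zp_i$, and let $A(z)=\Pr(G_i\le\tau_i\text{ for all }i)$. Condition on this event. Let $g_i$ be the conditional density of $G_i$, let $m_i$ be its mean, and put $\varrho_i=g_i(\tau_i)/\varphi(\tau_i)$. Then
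$$-\frac d{dz}\ln A(z)=\sum_ip_i\varrho_i. \tag{13}$$
By the divergence theorem, the conditional mean of $X$ is $-\sum_ig_i(\tau_i)a_i$. Hence
$$\sum_ig_i(\tau_i)m_i=-\Big|\sum_ig_i(\tau_i)a_i\Big|^2\le0. \tag{14}$$

Suppose $A(z)\ge e^{-2\kappa-2}$. Then $|m_i|\le e^{\kappa+1}$, by the Cauchy–Schwarz inequality. Let $g_i^*$ be the density of $\mathcal N(\mu_i,1)$ truncated to $(-\infty,\tau_i]$, with $\mu_i$ chosen to give mean $m_i$. As $p_0\to0$, we have $\mu_i=m_i+o(1/\tau_i)$ uniformly.

By (F1), $g_i/g_i^*$ is log-concave. If $g_i(\tau_i)>g_i^*(\tau_i)$, then $g_i-g_i^*$ would change sign exactly once, contradicting the equality of the means. So $g_i(\tau_i)\le g_i^*(\tau_i)$, which gives
$$\ln\varrho_i\le\tau_im_i+\eta,$$
where $\eta\to0$ as $p_0\to0$. Using (14) and $x(\ln x-\eta)\ge x-e^\eta$, we get
$$\sum_i\frac{\varphi(\tau_i)}{\tau_i}(\varrho_i-e^\eta)\le0.$$

Since $\varphi(\tau_i)/\tau_i=(1+o(1))zp_i$, the right side of (13) is at most $(1+\varepsilon)\mathbb EN$. We may take $\varepsilon\le1$. Starting from $A(0+)=1$, the function $A$ then never falls to $e^{-2\kappa-2}$, so this bound holds on all of $(0,1]$. Integration proves the lemma. ∎

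## Appendix D: Proof of Theorem 3

A Poisson process with one point per ball volume almost surely covers a set of density $1/e$ exactly once. So $\vartheta_d\ge1/e$.

For the upper bound, fix a large $t$, put $\sigma=t/d$, and let $d\to\infty$.

*Step 1: Points deep inside their ball.* Let $U'$ consist of the points of $U$ at distance at least $1-2\sigma$ from the centre of their ball. Dilate each point of $U\setminus U'$ about its centre by the factor $1+\sigma$. Its image is within $1-\sigma$ of that centre, and farther than $1-\sigma$ from all other centres. The images belonging to different centres are thus disjoint. So $U\setminus U'$ has upper density at most $(1+\sigma)^{-d}$, which tends to $e^{-t}$.

*Step 2: Balls as Gaussian links.* Fix a base point $y_0$. For a centre $x$, let $r=|x-y_0|$ and
$$a_x=\frac{x-y_0}r,\qquad t_x=\frac{r^2-1+\sigma^2d}{2\sigma r}.$$
The point $y_0+\sigma X$ lies in the ball at $x$ exactly when
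$$\langle a_x,X\rangle\ge t_x+\frac{\sigma(|X|^2-d)}{2r}.$$
Call $x$ *retained* if $r\ge1/2$ and $t/2\le t_x\le2t$. There are finitely many retained centres. On the event $E_1=\{\,\big||X|^2-d\big|\le d^{3/4}\}$, the last term above has absolute value at most $\eta=td^{-1/4}$ for each of them.

Suppose $E_1$ holds and $y_0+\sigma X$ lies in $U$, in the ball of a retained centre. There are two possibilities.

- The maximum of $\langle a_x,X\rangle-t_x$ over retained centres lies in $[-\eta,\eta]$. By Lemma 3(c), this has probability $O(t\eta)$.
- Exactly one retained centre has $\langle a_x,X\rangle>t_x+\eta$. By (8), this has probability at most $1/e+\varepsilon_t$, where $\varepsilon_t\to0$ as $t\to\infty$.

*Step 3: The covering centre is usually retained.* Fix $y\in U'$ with centre $x$, and let $y_0=y-\sigma X$. Then $r\to1$ in probability, and
$$rt_x=\frac{|y-x|^2-1}{2\sigma}-\langle X,y-x\rangle+\frac{\sigma(|X|^2+d)}2.$$
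The first term lies in $[-2,0]$. The second is centred normal with variance at most one. The third tends to $t$ in probability. Hence, for large $d$ and uniformly in $y$, the event $E_1$ holds and $x$ is retained with probability at least $1-\varepsilon_t'$, where $\varepsilon_t'\to0$ as $t\to\infty$.

*Step 4: Averaging.* On $E_1$ we have $\sigma|X|\le1$ for large $d$. Integrate Step 3 over $y$, change variables to $y_0$, and apply Step 2. This gives
$$(1-\varepsilon_t')\operatorname{vol}(U'\cap[-\ell,\ell]^d)\le\big(1/e+\varepsilon_t+O(t\eta)\big)(2\ell+2)^d.$$
All estimates are uniform in $\mathcal X$. Letting $\ell\to\infty$, then $d\to\infty$, and then $t\to\infty$ proves the theorem. ∎
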